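# Tight Guarantees for the Utility-Privacy Tradeoff under Additive and Convex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A personalized service must decide which attributes of a user are worth their privacy cost. Krause and Horvitz modeled this decision as maximizing a nondecreasing submodular utility minus a nondecreasing supermodular cost. Assuming that sharing all $n$ attributes has nonnegative net value, they obtained the factor $1/3$, up to an additive error $\Delta$, from roughly $n^5R^2/\Delta^2$ samples of magnitude $R$. Later work raised the factor to $1/2$, which is optimal in general.

We determine the best guarantee attainable with polynomially many utility evaluations, as a function of the utility and cost of an optimal set and the net value of sharing everything. The last quantity may be negative. We treat two classes of explicitly given costs: additive costs, and additive costs plus a convex function of an additive weight. The second class contains the identifiability cost of Krause and Horvitz for independent attributes. Under their sign assumption, if an optimal set has cost-to-utility ratio $\rho<1/2$, the optimal factor is $r^{r/(1-\rho)}>1/2$, where $r=\rho$ for the first class and $r=\max\{\rho,1/e\}$ for the second. Our algorithms come arbitrarily close to these guarantees. At constant confidence they use $O(nR^2/\Delta^2)$ samples, each evaluated at many sets, and this number is optimal in the worst case.

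## 1. Introduction

Knowing a user's location, age or interests helps a search engine predict what the user wants. It also makes the user easier to identify. Krause and Horvitz (2010) proposed choosing the set $A$ of shared attributes to maximize a net value $F(A)=U(A)-C(A)$, where the utility $U$ is submodular and the cost $C$ is supermodular. Their main result (Theorem 4.4) assumes $F(V)\ge0$ for the set $V$ of all attributes. It states that local search on sampled values achieves nearly $1/3$ of the optimum, up to an additive error.

Two later lines of work improve this factor. Double greedy achieves $1/2$ (Buchbinder, Feldman, Naor, & Schwartz, 2015). It uses $F(V)\ge0$ but ignores the monotonicity of $U$. For additive costs, a greedy rule achieves the factor $1-z$, where $z=\rho\ln(1/\rho)/(1-\rho)$ and $\rho$ is the cost-to-utility ratio of an optimal set (Feige, Immorlica, Mirrokni, & Nazerzadeh, 2013). This rule uses monotonicity but ignores $F(V)$.

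We show that the two properties together give more than either one. For additive costs with $F(V)\ge0$ and $\rho<1/2$, the optimal factor in the value-oracle model is $e^{-z}$. We also find the optimal factor for costs of *convex type*, which include the identifiability cost that Krause and Horvitz proved supermodular. The table shows the factors for $F(V)\ge0$.

| $\rho$ | $\to0$ | 0.1 | 0.2 | 0.3 | 0.4 | $\ge0.5$ |
|---|---|---|---|---|---|---|
| Additive, previous best | 1 | 0.744 | 0.598 | 0.5 | 0.5 | 0.5 |
| Additive, this paper | 1 | 0.774 | 0.669 | 0.597 | 0.543 | 0.5 |
| Convex type, this paper | 0.692 | 0.664 | 0.631 | 0.591 | 0.543 | 0.5 |

Our bounds are tight for every value of $F(V)$, so the sign assumption can be dropped. By evaluating each sample at many sets, we also make the number of samples linear in $n$. For arbitrary supermodular costs with $F(V)\ge0$, the same number of samples gives the factor $1/2$.

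Section 2 defines the problem and states what cannot be achieved. Section 3 gives the structural inequality behind our results, and Section 4 turns it into algorithms. Sections 5 and 6 cover related work and conclusions. The proofs are in the Appendix.

## 2. Personalization with Privacy Costs

### 2.1 Utility of a Set of Attributes

Let $|V|=n$. The utility $U:2^V\to\mathbb R$ is nondecreasing and submodular, with $U(\emptyset)=0$. The motivating example is the information that the attributes give about a searcher's intent $X$, given the query $Q$.

A *sample* of a set function $H$ is an independent draw of a random function $H_\omega:2^V\to[-R,R]$ with $\mathbb E H_\omega=H$. The bound $R$ is known. We may evaluate $H_\omega$ at any set, and $H_\omega$ need not be submodular. In the example, a sample is one row of a search log, and $U_\omega(A)$ is the drop in the entropy of $X$ on seeing that row's values of $A$. Here $R=\log_2(\#intents)$.

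### 2.2 Cost of a Set of Attributes

The cost $C$ is nondecreasing and supermodular. We absorb the conversion factor $\lambda$ of Krause and Horvitz into $C$, and subtract a constant so that $C(\emptyset)=0$. All factors refer to this normalization. The cost has **convex type** if

$$C(A)=\sum_{i\in A}\kappa_i+\Gamma\Big(\sum_{i\in A}w_i\Big),$$

where $\kappa,w\ge0$ and $\Gamma$ is convex and nondecreasing on $[0,\infty)$, with $\Gamma(0)=0$. It is **additive** if $w=0$.

Suppose the attributes are independent and together determine the user. Let $\pi_i$ be the probability of the likeliest value of attribute $i$. The *maxprob* identifiability cost is then $I_m(A)=\prod_{i\notin A}\pi_i$ (Krause & Horvitz, 2010, proof of Theorem 3.2). Together with additive sensitivities it has convex type, with $w_i=\ln(1/\pi_i)$ and $\Gamma(t)=\lambda I_m(\emptyset)(e^t-1)$.

### 2.3 Limits on Optimizing the Tradeoff

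Fix any maximizer $O$ of $F=U-C$. Its **signature** is

$$u=U(O),\qquad c=C(O),\qquad v=F(V).$$

Put $M=u-c$ and $D=M-v\ge0$. We assume $M>0$, since otherwise $\emptyset$ is optimal. Define

$$\Phi(u,c,v)=\begin{cases}M^2/(M+D)&\text{if }D\le c,\\ v+D\,r^{\,ru/D}&\text{if }D>c,\end{cases}\tag{2.1}$$

with $0^0=1$. For additive costs, take $r=c/u$ and write $\Phi_{\rm add}$. For costs of convex type, let $r$ be the point of $[c/u,D/u]$ closest to $1/e$, and write $\Phi_{\rm cvx}$.

**Theorem 2.1.** *Fix one of the two cost classes, numbers $u>c>0$ and $v<u-c$, and $\theta>0$. There is $\beta>0$ such that the following holds for infinitely many $n$. Consider any randomized algorithm that knows $C$ and makes at most $e^{\beta n}$ exact evaluations of $U$. On some instance of the class, with signature within $\theta$ of $(u,c,v)$, its output $A$ satisfies $F(A)\le\Phi(u,c,v)+\theta$ with probability at least $1-e^{-\beta n}$.*

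We will match this bound. The best earlier guarantees known to us are $M^2/(M+D)$ and, for additive costs, $M-c\ln(u/c)$; see Section 5. To compare, write the second branch of (2.1) as

$$\Phi=M-D(1-e^{-K/D}),\qquad K=ru\ln(1/r).$$

Suppose $0<c<D$. Then $\Phi_{\rm add}>M-c\ln(u/c)$. Also $K\le ru\ln(1+M/(ru))\le D\ln(1+M/D)$, and at least one of these inequalities is strict. Hence $\Phi>M^2/(M+D)$ for both classes.

The same expression shows that $\Phi$ is nondecreasing in $v$. Indeed, $D(1-e^{-K/D})$ is nondecreasing in $D$ and $K$, the quantity $K$ is nondecreasing in $D$, and the two branches agree at $D=c$.

## 3. Properties of the Tradeoff

We use the same letter for a set function $H$ and its multilinear extension. Thus $H(x)$ is the expected value of a set that contains each $i$ independently with probability $x_i$. If $H$ is submodular, then $\nabla H$ is coordinatewise nonincreasing, so $H$ is concave along nonnegative directions. Operations on vectors are coordinatewise, $\vee$ denotes the maximum, and $o$ is the indicator vector of $O$. In this section $O$ may be any set.

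For $q\in[0,1]^n$ and $\sigma\in(0,1]$, put $h=2\sigma(1-\sigma)$, $p=(1-\sigma)^2+hq$, and

$$g_H(q)=h\int_0^1\Big[(1-p)\,\nabla H(tp)+p\,\nabla H\big(1-t(1-p)\big)\Big]dt.$$

The first lemma is a weighted form of the linearization of double greedy by Quinn and Aggarwal (2026, Lemma 5.1), who treat $\sigma=1/2$.

**Lemma 3.1.** *Every submodular $H$ satisfies*

$$H(p)\ge\sigma^2H(\emptyset)+hH(O)+(1-\sigma)^2H(V)-\langle g_H(q),o-q\rangle.$$

To exploit monotonicity, we place a greedy path before this step. A **schedule** is a tuple $(\sigma,T,b,d)$ from one of the following rows.

| Type | Free parameters | $\sigma$ | $T$ | $b$ | $d$ |
|---|---|---|---|---|---|
| I | $0<\sigma\le1$ | $\sigma$ | $0$ | $h$ | $(1-\sigma)^2$ |
| II | $0<r\le s\le1$ | $1$ | $\ln\frac1{rs}$ | $sT$ | $1-s+s\ln s$ |
| III | $0<\sigma\le1$ (put $s=\sigma e^{-\sigma}$) | $\sigma$ | $2\sigma$ | $2s$ | $1-2s$ |

In each case let $a=1-\sigma^2e^{-T}-d$. Given $q$, define

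$$x(q)=\min\{1,d+bq\},\qquad y=\frac{1-x(q)}{1-p},\qquad \xi_t=1-ye^{tq}\quad(0\le t\le T).$$

With $H(A)=U(\xi_0\vee\mathbf 1_A)$, put

$$G(q)=g_H(q)+\sigma^2\int_0^Te^{-t}(1-\xi_t)\,\nabla U(\xi_t)\,dt.$$

**Theorem 3.2.** *For every schedule and every $q\in[0,1]^n$, the points $\xi_t$ lie in $[0,1]^n$, and*

$$U(x(q))\ge aU(O)+dU(V)-\langle G(q),o-q\rangle.$$

The greedy path runs from $\xi_T$ to $\xi_0$. Its start is chosen so that the final point is an affine function of $q$, truncated at $1$. If $q$ costs no more than $O$, the additive cost of that point is at most $bc+dC(V)$. The term $dU(V)$ offsets $dC(V)$, which leaves the net value $au-bc+dv$. The next lemma shows that a suitable schedule makes this value close to $\Phi$.

**Lemma 3.3.** *Let $u\le R$, and consider the schedules whose free parameters lie in $\{1/L,2/L,\dots,1\}$. All satisfy $d\ge0$ and $a\le b\le1+\ln L$. One has $au-bc+dv\ge\Phi_{\rm add}-4R/L$. One has both $b+d\le1$ and $au-bc+dv\ge\Phi_{\rm cvx}-4R/L$.*

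## 4. Optimization Algorithms

It remains to find, without knowing $O$, a point $q$ at which $\langle G(q),o-q\rangle$ is small.

### 4.1 Estimating the Ascent Direction

A single sample estimates all coordinates of $G$, with a weighted second moment that does not grow with $n$.

**Lemma 4.1.** *From one sample of $U$, evaluated $O(n^2)$ times, we can compute $\hat G$ with*

$$\mathbb E\hat G=G(q),\qquad |\hat G_i|\le2R,\qquad \mathbb E\sum_iq_i\hat G_i^2\le53R^2.$$

*The same holds for $g_F(q)$ from one sample of $F$.*

### 4.2 An Ascent Procedure

Let $\mathcal P\subseteq[0,1]^n$ be closed and convex, and contain a strictly positive point. Define $\mathrm{KL}(q\|z)=\sum_i(q_i\ln(q_i/z_i)-q_i+z_i)$, and let $\Pi(z)$ minimize $\mathrm{KL}(\cdot\|z)$ over $\mathcal P$. We work with real arithmetic and treat this convex program as solved exactly.

> **Algorithm 1** (ascent with $J\ge n$ samples).
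> 1. Set $\eta\leftarrow\sqrt{n/J}/(4R)$ and $q^1\leftarrow\Pi(\mathbf 1)$.
> 2. For $t=1,\dots,J$, compute $\hat G^t$ at $q^t$ from the next sample, and set $q^{t+1}\leftarrow\Pi\big(q^t/(1-\eta\hat G^t)\big)$.
> 3. Return $q^1,\dots,q^J$.

**Lemma 4.2.** *If $o\in\mathcal P$, then with probability at least $1/2$ some iterate satisfies $\langle G(q^t),o-q^t\rangle\le84R\sqrt{n/J}$. The same holds with $g_F$ in place of $G$.*

### 4.3 The Guarantee

The full algorithm runs Algorithm 1 for a grid of schedules and cost budgets, all on the same samples. It rounds the resulting points and picks the best set using held-out samples.

**Theorem 4.3 (main theorem).** *Let $0<\Delta\le R$, $0<\delta\le1/2$ and $0<\gamma\le1$. In each setting below, an algorithm draws*

$$O\Big(\frac{nR^2}{\Delta^2}\log\frac1\delta\Big)$$

*samples and returns a set $A$ that satisfies the stated bound with probability at least $1-\delta$.*

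*(a) For a known additive cost and samples of $U$: $F(A)\ge\Phi_{\rm add}(u,c,v)-\Delta$.*

*(b) For a known cost of convex type and samples of $U$: $F(A)\ge\Phi_{\rm cvx}(u,c,v)-\gamma u-\Delta$.*

*(c) For any supermodular cost and samples of $F$: $F(A)\ge M^2/(M+D)-\Delta$.*

*The algorithms do not know the signature. Their running time is polynomial in $n$, $R/\Delta$ and $\log(1/\delta)$, times $n^{O(1/\gamma)}$ in (b).*

Under the assumption of Krause and Horvitz, this gives the factors in the Introduction.

**Corollary 4.4.** *Suppose $F(V)\ge0$, and let $\rho=c/u$. Up to the additive error $\Delta$, part (c) gives the factor $1/2$. If $\rho<1/2$, part (a) gives $\rho^{\rho/(1-\rho)}$, and part (b) gives $r^{r/(1-\rho)}-2\gamma$ with $r=\max\{\rho,1/e\}$.*

*For an arbitrary supermodular cost and exact evaluations of $F$, the factor $(\mu/(1+\mu))^\mu>1/2$ is attainable, up to the same error, whenever*

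$$\mu:=\frac1M\sum_{i\in O}\max\{0,F(V\setminus\{i\})-F(V)\}<1.$$

Theorem 2.1, applied with small $v>0$, shows that the factors for the two cost classes are optimal. The number of samples is also optimal at constant confidence, even for the original factor $1/3$.

**Theorem 4.5.** *Let $n$ be even, $R=\log_2(\#intents)$ and $0<\Delta\le R/48$. Consider an algorithm that knows $C$ and accesses $U$ only through $J$ samples. Suppose it achieves $F(A)\ge M/3-\Delta$ with probability at least $0.9$ whenever $U$ is a submodular information gain, $C$ is additive and $F(V)=0$. Then $J=\Omega(nR^2/\Delta^2)$.*

## 5. Related Work

### 5.1 Unconstrained Submodular Maximization

Feige, Mirrokni, and Vondrák (2011) gave the local search used by Krause and Horvitz, and proved that $1/2$ cannot be exceeded by a constant in the value-oracle model. Buchbinder et al. (2015) attained $1/2$. Weighted analyses of double greedy (Qi, 2022; Buchbinder & Feldman, 2024) imply the value $M^2/(M+D)$. Only the sample bound is therefore new in Theorem 4.3(c). Mualem and Feldman (2022) prove a related hardness result for partially monotone functions.

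### 5.2 Utility Minus Additive Cost

The bound $M-c\ln(u/c)$ is optimal when nothing is known about $F(V)$ (Feige et al., 2013; Jin et al., 2021). It is the limit of $\Phi_{\rm add}$ as $v\to-\infty$. We take the term *signature* from Feige et al. Guessing the cost of an optimal set follows Sviridenko, Vondrák, and Ward (2017). Bodek and Feldman (2022) and Qi (2022) study non-monotone utilities. To our knowledge, the second branch of (2.1) is new, as a guarantee and as a limit.

### 5.3 Optimization from Samples

Double greedy loses $O(n\varepsilon)$ under evaluation errors of size $\varepsilon$ (Bhawalkar et al., 2025, Lemma 4.4), which leads to roughly $n^3R^2/\Delta^2$ samples. The estimator of Quinn and Aggarwal (2026) reads one value per sample and leads to order $n^2R^2/\Delta^2$. The regret bound of Harvey, Liaw, and Soma (2020) gives linear dependence on $n$ at the factor $1/2$ when every sample is itself nonnegative and submodular. The entropy drop on a single log row need not have either property.

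### 5.4 Techniques

Our path is that of measured continuous greedy (Feldman, Naor, & Schwartz, 2011), with exponential weights as in Feldman (2021). Passing from such inequalities to online linear optimization follows Pedramfar and Aggarwal (2024). For a linearized path that starts at the origin, see Lu, Pedramfar, and Aggarwal (2026, Proposition 5). The new steps in Theorem 3.2 are the choice of starting point and the recovery of $dU(V)$.

The update in Algorithm 1 borrows the idea of implicit exploration (Neu, 2015). We round by the pipage method (Ageev & Sviridenko, 2004), after partial enumeration (Sviridenko, 2004). Theorem 2.1 adapts the coverage instances and smoothing of Mirrokni, Schapira, and Vondrák (2008) and Vondrák (2013) to non-integer exponents.

## 6. Conclusions

For additive costs and costs of convex type, formula (2.1) is the best net value that polynomially many evaluations can guarantee, and linearly many samples suffice to approach it. Theorem 2.1 concerns utilities given by an oracle, and its nonlinear costs are piecewise linear. A better guarantee may therefore exist for an explicit probabilistic model, or for the exponential maxprob cost when $c/u<1/e$.

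## Appendix A. Proofs

*Proof of Theorem 2.1.* It suffices to prove the bound $v+Dr^{ru/D}$ whenever $c\le ru\le D$ and $r<1$, using a cost that is additive if $ru=c$. This covers $D>c$. If $D\le c$, apply the construction to the signature $(M+D,D,v)$ with $r=D/(M+D)$. There $|O|=n/2$, so adding $2(c-D)|A|/n$ to both $U$ and $C$ restores the signature. The bound is then $v+D^2/(M+D)=M^2/(M+D)$.

**Construction.** Let $j=D/(ru)\ge1$ and $k=j+1$. By decreasing $v$ slightly, assume $j$ is rational. Choose $O$ uniformly among the sets of size $n/k$. For a set $A$, let $X$ and $Y$ be the fractions of $O$ and of $V\setminus O$ that lie outside $A$. Put

$$Z=(X+jY)/k=1-|A|/n,\qquad E=Z^k-XY^j.$$

Then $E\ge0$ by the AM–GM inequality. The function $E$ is continuously differentiable on the closed quadrant. It is smooth near $(1,1)$, where it vanishes together with its gradient. Hence $E=O((X-Y)^2)$ and $\|\nabla E\|=O(|X-Y|)$ on the segment $Z=1$. Since $E$ is homogeneous of degree $k\ge2$, these bounds hold on $[0,1]^2$.

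Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For small $\tau>0$ let $\chi(z)=\chi_0(\tau\ln|z|)$, with $\chi(0)=0$. Then $\chi(z)=0$ for $|z|\le e^{-1/\tau}$, and $|z\chi'(z)|$ and $|z^2\chi''(z)|$ are $O(\tau)$. Define $P=Z^k-\chi(X-Y)E$.

On the open square, each first or second partial derivative of $P$ is within $O(\tau)$ of a convex combination of the corresponding derivatives of $Z^k$ and $XY^j$. Those derivatives are nonnegative because $j\ge1$. For a large constant $K_0$, set

$$U=u(1-P)+K_0\tau(2-Z-Z^2),$$
$$C=\max\{ck(1-Z),\ c+ru(j-kZ)\}+K_0\tau(1+2j/k)(1-Z).$$

All first and second partial derivatives of $U$ in $(X,Y)$ are then nonpositive. By continuity up to the boundary, $U$ is a nondecreasing submodular set function. The cost has convex type, is additive if $ru=c$, and does not depend on $O$. Both functions vanish at $\emptyset$.

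**The set $O$ is optimal.** At $O$ we have $(X,Y,Z)=(0,1,j/k)$ and $P=0$, so the signature is $(u,c,v)+O(\tau)$. The terms of $F$ that contain $K_0$ are maximized at $Z=j/k$. Since $P\ge XY^j$, the other terms sum to at most

$$M-u\,[XY^j+r(j-X-jY)],$$

and they sum to $M$ at $O$. The bracket is affine in $X$ and nonnegative at $X=0$. It is nonnegative at $X=1$ because $Y^j\ge\max\{0,1-j(1-Y)\}$.

**The set $O$ is hidden.** Call $A$ balanced if $|X-Y|\le e^{-1/\tau}$. On balanced sets $P=Z^k$, so $U$ depends only on $|A|$, and

$$F(A)\le v+u(rkZ-Z^k)+O(\tau)\le v+Dr^{1/j}+O(\tau).$$

The last step maximizes over $Z$, at $Z=r^{1/j}$. By Hoeffding's inequality for sampling without replacement, any fixed set is unbalanced with probability $e^{-\Omega(n)}$.

Fix the algorithm's coins and run it with $Z^k$ in place of $P$. For small $\beta$, all its queries and its output are balanced with probability at least $1-e^{-\beta n}$. On that event its run on the true instance is identical. Averaging over the coins gives one $O$ for which the bound holds with this probability. Taking $\tau$ small completes the proof. $\square$

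*Proof of Lemma 3.1.* Let $\alpha=\int_0^1\nabla H(tp)\,dt$ and $\beta=\int_0^1\nabla H(1-t(1-p))\,dt$. Then $\alpha\ge\beta$, and

$$H(\emptyset)-H(p)=-\langle\alpha,p\rangle,\qquad H(V)-H(p)=\langle\beta,1-p\rangle.$$

The point $tp+(1-t)o$ lies between $tp$ and $1-t(1-p)$. Integrating along these points gives

$$H(O)-H(p)\le\langle\alpha,o(1-p)\rangle-\langle\beta,(1-o)p\rangle.$$

Combine the three relations with weights $\sigma^2$, $(1-\sigma)^2$ and $h$, which sum to $1$. Subtracting $\langle g_H,o-q\rangle$ replaces $o$ by $q$ on the right side. Now substitute $hq=p-(1-\sigma)^2$ and $h(1-q)=1-p-\sigma^2$. The right side becomes

$$-\sum_i(p_i-1+\sigma)^2(\alpha_i-\beta_i)\le0.\qquad\square$$

*Proof of Theorem 3.2.* We first work in one coordinate $q\in[0,1]$. Put

$$I=\int_0^Te^{-t(1-q)}dt,\qquad \psi=e^{-T(1-q)}+I=1+qI,\qquad \vartheta=1-e^{-T}.$$

Since $I\le\vartheta e^{Tq}$, we have $(1-\vartheta)I\le\vartheta(\psi-I)$, that is, $I\le\vartheta\psi$. Hence

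$$(1-\vartheta q)\psi\le1.\tag{A.1}$$

We claim that every schedule satisfies

$$ye^{Tq}\le1\qquad\text{and}\qquad y(\sigma^2\psi+h)\le1-d.\tag{A.2}$$

Recall that $1-p=\sigma^2+h(1-q)$.

*Type I.* Here $y=\psi=1$, and both relations are equalities.

*Type II.* Here $p=h=0$. Let $\ell=\ln(1/s)$, so $\ell\le T/2$. Then

$$y=s(1+\ell-Tq)_+\le se^{\ell-Tq}=e^{-Tq}.$$

The inequality $\tanh(T/2)\le T/2$ gives $\vartheta\le T/(1+T/2)\le T/(1+\ell)$. As $1-d=s(1+\ell)$, it follows that $y\le(1-d)(1-\vartheta q)$. Now apply (A.1).

*Type III.* With $\zeta=1-2q$,

$$ye^{Tq}=\frac{1+\zeta}{e^{\sigma\zeta}\,(1+(1-\sigma)\zeta)}.$$

The denominator is positive and at least $(1+\sigma\zeta)(1+(1-\sigma)\zeta)\ge1+\zeta$. This proves the first relation. By (A.1), $(1-q)\psi\le1$, so $(1-q)(\sigma^2\psi+h)\le1-p$. Multiplying by $2s/(1-p)$ proves the second.

Thus (A.2) holds, and $\xi_t\in[0,1]^n$. Let $k_t=(1-\xi_t)\nabla U(\xi_t)$. Concavity along nonnegative directions gives $U(\xi_t)+\langle k_t,o\rangle\ge U(\xi_t\vee o)$. Therefore

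$$-\frac{d}{dt}\big[e^{-t}U(\xi_t)\big]=e^{-t}\big[U(\xi_t)+\langle k_t,q\rangle\big]\ge e^{-t}\big[U(\xi_t\vee o)-\langle k_t,o-q\rangle\big].$$

Integrating over $[0,T]$ bounds $H(\emptyset)=U(\xi_0)$ from below. The function $H$ is submodular, and $H(p)=U(1-y(1-p))=U(x(q))$. So Lemma 3.1 yields

$$\begin{aligned}U(x(q))+\langle G(q),o-q\rangle\ge{}&\sigma^2\Big[e^{-T}U(\xi_T)+\int_0^Te^{-t}U(\xi_t\vee o)\,dt\Big]\\&+hU(\xi_0\vee o)+(1-\sigma)^2U(V).\end{aligned}\tag{A.3}$$

The weights on the right sum to $1$.

Order $V$ with $O$ first, and let $m_i\ge0$ be the marginal utility of $i$ over its predecessors. The $m_i$ sum to $U(O)$ over $O$ and to $U(V)$ over $V$. Submodularity gives $U(A)\ge\sum_{i\in A}m_i$ for every $A$, and hence $U(z)\ge\langle m,z\rangle$ on $[0,1]^n$. Apply this to every term on the right of (A.3). By (A.2), the coefficient of $m_i$ is

- $1-\sigma^2e^{-T}y_ie^{Tq_i}\ge a+d$ if $i\in O$;
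- $1-y_i(\sigma^2\psi(q_i)+h)\ge d$ if $i\notin O$.

The sum is therefore at least $aU(O)+dU(V)$. $\square$

*Proof of Lemma 3.3.* For Types I, II and III respectively, $b-a$ equals $0$, $s(r-1-\ln r)$ and $s^2$. Likewise $1-b-d$ equals $\sigma^2$, $s(1+\ln r)$ and $0$. The bounds $d\ge0$ and $b\le1+\ln L$ are immediate. Write $\Lambda=au-bc+dv$.

*Case $D\le c$.* Type I gives $\Lambda=hM+(1-\sigma)^2v$, which equals $M^2/(M+D)$ at $\sigma=D/(M+D)$. Since $M,|v|\le R$, rounding $\sigma$ up to the grid loses at most $4R/L$.

*Case $D>c$, where the $r$ of (2.1) is $c/u$ or $1/e$.* Type II gives

$$\Lambda=v+Ds(1-\ln s)+s\varphi(r),\qquad \varphi(r)=c+c\ln r-ru.$$

We read $0\ln0=0$. Take $s=r^{ru/D}$, which is at least $r$. Then

$$\Lambda=v+Ds+s(c-ru)(1+\ln r)=\Phi.$$

Round $r$ and $s$ up to the grid, which preserves $r\le s$. The term $Ds(1-\ln s)$ does not decrease. The value $\varphi(r)$ is at least $-2R$ before rounding, and falls by at most $R/L$. So the loss is at most $3R/L$. For $\Phi_{\rm cvx}$, this case has $r\ge1/e$, so $b+d\le1$.

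*Remaining case.* Here we are considering $\Phi_{\rm cvx}$, and $r=D/u<1/e$. Type III gives $\Lambda=v+2sD-s^2u$. Choose $\sigma$ with $\sigma e^{-\sigma}=D/u$. Then $\Lambda=v+D^2/u=\Phi_{\rm cvx}$, and rounding $\sigma$ loses at most $2R/L$. $\square$

*Proof of Lemma 4.1.* The vector $G(q)$ is linear in $U$. It is therefore the mean of the vector $G_\omega$ defined by the same formula from $U_\omega$. Every set function $H$ with $|H|\le R$ satisfies

$$\sum_iz_i(1-z_i)\,\partial_iH(z)^2\le R^2.\tag{A.4}$$

This is Bessel's inequality for the normalized centered coordinates under the product distribution with mean $z$.

If $\sigma=1$, then $g_H=0$. Otherwise, at $z=tp$ we have $(1-p_i)^2\le z_i(1-z_i)/(t(1-\sigma)^2)$. At $z=1-t(1-p)$ we have $p_i^2\le z_i(1-z_i)/(t\sigma^2)$. So (A.4) gives

$$\|g_H\|_2\le hR\Big(\frac1{1-\sigma}+\frac1\sigma\Big)\int_0^1\frac{dt}{\sqrt t}=4R.$$

At $z=\xi_t$, (A.2) gives $1-z_i\le e^{-(T-t)q_i}$, and hence $(T-t)q_i(1-z_i)\le z_i$. Write $\|g\|_q^2=\sum_iq_ig_i^2$. By (A.4), $\|(1-\xi_t)\nabla U_\omega(\xi_t)\|_q\le R/\sqrt{T-t}$. Since $\int_0^Te^{-t}(T-t)^{-1/2}dt\le3$, we obtain $\|G_\omega\|_q\le7R$.

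Each coordinate of $G_\omega$ integrates marginal values of $U_\omega$ against an explicit nonnegative measure of mass at most $h+\sigma^2\le1$. Drawing a time and a random set gives an unbiased estimate in $[-2R,2R]$ from two evaluations. Average $n$ independent estimates per coordinate. This adds at most $4R^2$ to the expected squared norm, for a total of $53R^2$. The argument for $g_F$ uses only the first bound. $\square$

*Proof of Lemma 4.2.* Write $G^t=G(q^t)$, and note that $|\eta\hat G_i^t|\le1/2$. The Pythagorean inequality for Bregman projections gives $\mathrm{KL}(o\|\Pi(z))\le\mathrm{KL}(o\|z)$. Thus $\mathrm{KL}(o\|q^1)\le n$. Since $1/(1-z)\le1+z+2z^2$ for $|z|\le1/2$,

$$\mathrm{KL}(o\|q^{t+1})\le\mathrm{KL}(o\|q^t)+\sum_{i\in O}\ln(1-\eta\hat G_i^t)+\eta\langle\hat G^t,q^t\rangle+2\eta^2\|\hat G^t\|_{q^t}^2.$$

Let $W_i=\sum_t[\ln(1-\eta\hat G_i^t)+\eta G_i^t]$. Because $(1-z)e^z\le1$, conditioning step by step gives $\mathbb Ee^{W_i}\le1$. Sum the displayed inequality over $t$, and use $\mathrm{KL}\ge0$ and $W_i\le e^{W_i}$:

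$$\eta\sum_t\langle G^t,o-q^t\rangle\le n+\sum_{i\in O}e^{W_i}+\eta\Big|\sum_t\langle\hat G^t-G^t,q^t\rangle\Big|+2\eta^2\sum_t\|\hat G^t\|_{q^t}^2.$$

The sum inside the absolute value is a martingale. By Cauchy–Schwarz, its increments have variance at most $53nR^2$. The right side is thus nonnegative, with mean at most

$$2n+\eta R\sqrt{53nJ}+106\eta^2R^2J\le10.5\,n.$$

Apply Markov's inequality and divide by $\eta J=\sqrt{nJ}/(4R)$. $\square$

*Proof of Theorem 4.3.* Let $\epsilon$ be a sufficiently small constant multiple of $\Delta$. Put $L=\lceil R^2/\epsilon^2\rceil$ and $J=nL$, so that $(1+\ln L)R/L\le2\epsilon$.

First draw $O(L(n+\log(1/\delta)))$ held-out samples. By Hoeffding's inequality and a union bound, their mean is accurate to within $\epsilon$ on all $2^n$ sets with probability at least $1-\delta/2$. Condition on such samples. We can then select from any list of candidates with loss at most $2\epsilon$. The list always contains $\emptyset$.

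A *trial* draws $J$ fresh samples and uses them in all the runs described below. We show that, with probability at least $1/4$, one particular run produces a candidate within $O(\epsilon)$ of the target. Then $O(\log(1/\delta))$ trials suffice.

**Runs in (a) and (b).** Try every schedule of Lemma 3.3, restricted to $b+d\le1$ in (b). Try all budgets $B_1,B_2\in\{R/L,2R/L,\dots,R\}$, with

$$\mathcal P=\{q\in[0,1]^n:\ \langle\kappa,q\rangle\le B_1,\ \Gamma(\langle w,q\rangle)\le B_2\}.$$

Since $c\le u\le R$, some pair has $o\in\mathcal P$ and $B_1+B_2\le c+2R/L$. For $q\in\mathcal P$, the point $x=x(q)\le d+bq$ satisfies

$$\langle\kappa,x\rangle+\Gamma(\langle w,x\rangle)\le dC(V)+b(B_1+B_2).$$

In (a) this follows from linearity. In (b) it follows from convexity, $\Gamma(0)=0$ and $b+d\le1$. Fix a schedule. By Theorem 3.2 and Lemma 4.2, with probability at least $1/2$ some iterate has

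$$U(x)-\langle\kappa,x\rangle-\Gamma(\langle w,x\rangle)\ge aU(O)-bC(O)+dF(V)-O(\epsilon).\tag{A.5}$$

This step applies to any set $O$ with $C(O)\le R$, optimal or not.

**Rounding.** Round the coordinates with $w_i=0$ independently. While two fractional coordinates $i,i'$ remain, consider the line through $x$ with direction $\mathbf 1_{\{i\}}/w_i-\mathbf 1_{\{i'\}}/w_{i'}$. Move to one of its two endpoints in the cube, at random, preserving the mean. Submodularity makes $U$ convex on this line, and $\langle w,x\rangle$ is constant on it. If one fractional coordinate is left, round it down.

The expected net value is at least the left side of (A.5), less $\max_iU(\{i\})$. In (a) there is no such loss, because $w=0$.

Round each point $\lceil2R/\epsilon\rceil$ times. If the expected net value is negative, $\emptyset$ already exceeds it. Otherwise apply Markov's inequality to $R-F\ge0$. Each rounding reaches the expectation minus $\epsilon$ with probability at least $\epsilon/(2R)$, so one of them does with probability at least $1/2$. Together with Lemma 3.3, this proves (a).

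**Enumeration in (b).** Add all sets of size at most $\lceil1/\gamma\rceil$ to the list. We may then assume that $O$ is larger. Let $\hat U$ be the held-out estimate. For each $E$ of size $\lceil1/\gamma\rceil$, define

$$V'=E\cup\{i:\hat U(E\cup\{i\})-\hat U(E)\le\gamma\hat U(E)+3\epsilon\}.$$

Apply the runs and the rounding to the functions $U(E\cup\cdot)-U(E)$ and $C(E\cup\cdot)-C(E)$ on $V'\setminus E$, and add $E$ to each output. The new cost has convex type, and the new samples are bounded by $2R$. The rounding loss is at most $\gamma U(E)+6\epsilon$.

Order $O$ greedily by marginal utility, and consider the $E$ formed by its first $\lceil1/\gamma\rceil$ elements. Every other element of $O$ has marginal utility at most $\gamma U(E)$ over $E$, so $O\subseteq V'$. Submodularity of $F$ gives

$$F(V')+F(O\cup(V\setminus V'))\ge F(V)+F(O),\qquad F(E)+F(O\setminus E)\ge F(O).$$

As $O$ is optimal, $F(V')\ge v$ and $F(E)\ge0$. Apply (A.5) to $O\setminus E$. Up to a loss of $\gamma u+O(\epsilon)$, the value obtained is

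$$\begin{aligned}&F(E)+a(u-U(E))-b(c-C(E))+d(F(V')-F(E))\\&\qquad\ge au-bc+dv+(1-b-d)F(E)+(b-a)U(E).\end{aligned}$$

The last two terms are nonnegative. Lemma 3.3 now proves (b).

**Part (c).** For each $\sigma$ in the grid, run Algorithm 1 with $g_F$ and $\mathcal P=[0,1]^n$. Round each point $p$ independently, with repetitions as above. Lemmas 3.1 and 4.2 give the value $hM+(1-\sigma)^2v-O(\epsilon)$. Here $M,|v|\le R$, so the grid point nearest $D/(M+D)$ gives $M^2/(M+D)-O(\epsilon)$. $\square$

*Proof of Corollary 4.4.* The guarantees are nondecreasing in $v$, so we may evaluate them at $v=0$. Then $D=M=(1-\rho)u$. For $\rho<1/2$ we have $D>c$, $D/u>1/e$ and $u<2M$, which gives the stated factors.

For the last claim, put $\kappa_i=\max\{0,F(V\setminus\{i\})-F(V)\}$. By submodularity, every marginal value of $i$ under $F$ is at least $-\kappa_i$. So $F(A)+\sum_{i\in A}\kappa_i$ is nondecreasing and submodular, and it is bounded by $(2n+1)R$ when $|F|\le R$. Apply part (a) to this utility and the additive cost $\kappa$. The cost-to-utility ratio of $O$ is $\mu/(1+\mu)$. $\square$

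*Proof of Theorem 4.5.* Pair the attributes. Independently in each pair, assign opposite signs $\varsigma_i=\pm1$ at random. Let $\zeta=24\Delta/R\le1/2$, and let the query equal $i\in V$ with probability $(1+\zeta\varsigma_i)/n$. The intent is uniform and independent of the query. Attribute $i$ equals the intent if $Q=i$ and is blank otherwise. Thus $U_\omega(A)=R\,\mathbf 1[Q\in A]$.

With $C(A)=R|A|/n$ we have $F(A)=(R\zeta/n)\sum_{i\in A}\varsigma_i$. Hence $F(V)=0$, $M=R\zeta/2=12\Delta$ and $F\ge-M$. The assumed guarantee implies

$$\mathbb EF(A)\ge0.9\,M/4-0.1\,M=M/8.$$

Reversing the signs in one pair changes the law of a sample by relative entropy $\frac{2\zeta}n\ln\frac{1+\zeta}{1-\zeta}\le8\zeta^2/n$. By Pinsker's inequality, the law of the output changes by at most $2\zeta\sqrt{J/n}$ in total variation. Each of the $n/2$ pairs therefore contributes at most $(R\zeta/n)\cdot2\zeta\sqrt{J/n}$ to $\mathbb EF(A)$. So $2\zeta\sqrt{J/n}\ge1/8$, that is, $J\ge n/(256\zeta^2)$. $\square$
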